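# Extensive chaos in divergence-free diffusions and the variance of the Bismut–Elworthy–Li score estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of the Bismut–Elworthy–Li (BEL) score estimator depends on how fast the tangent process of the underlying diffusion expands. For the generalized Arnold–Beltrami–Childress (ABC) flow, simulations suggest that this rate is stable as the dimension $d$ grows. We prove a stronger statement for a much larger class of drifts. Under a local Lie-algebra condition, a divergence-free lattice diffusion is *extensively chaotic* at every noise strength: a fixed fraction of its $d$ Lyapunov exponents exceed a constant independent of $d$. The corresponding bound at time $t$ fails with probability at most $e^{-cdt}$. The condition holds for the ABC flow for all $d\ge3$, and for generic finite-range trigonometric drifts on lattices of any dimension. Consequently, the asymptotic variance of the BEL estimator equals its overlap factor times $d\,e^{\Theta(t)}$, uniformly in the dimension and the query point.

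## 1 Introduction

The tangent process
$$J_t=\partial_xX_t$$
records how a diffusion responds to a change of its starting point. Its growth rates are the Lyapunov exponents. It also enters the BEL weight, which Sun et al. (2026) use to estimate the score $\nabla\log p_t$ at a chosen point. They recommend divergence-free drifts, in particular the cyclic ABC flow
$$dX_i=(\sin X_{i-1}+\cos X_{i+1})\,dt+\sigma\,dW_i,\qquad i\in\mathbb Z/d\mathbb Z.\tag{1}$$
They note that there is no proof of chaos for $d>3$, and they observe numerically, for $d\le10$, that the expansion rate is stable in $d$.

In a fixed dimension, positivity of the top exponent can be approached through the criterion of Furstenberg (1963) and its versions for stochastic flows (Carverhill, 1987; Baxendale, 1989). Bedrossian et al. (2022) obtain quantitative bounds by hypoelliptic regularity. In three dimensions, positivity is known for randomized ABC flows (Coti Zelati and Navarro-Fernández, 2024), and with explicit bounds for ABC flows with additive noise (arXiv:2612.31843). These results give no lower bound uniform in $d$. Quantitative Furstenberg theory for large random matrices is studied by Drogin (2026).

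For spatially extended systems one expects much more: the sum of the positive exponents should be proportional to the volume (Ruelle, 1982; Pikovsky and Politi, 2016). Classical proofs of such extensivity use invariant cones or uniform expansion (Sinai and Chernov, 1982; Bunimovich and Sinai, 1988), or rotation-invariant random matrices (Newman, 1986). Clark (2026) derives it for a mean-field random network. None of these structures is available for (1).

Here we prove a general criterion for extensive chaos. It is an algebraic condition on finitely many Fourier coefficients of the drift, and it needs no small or large parameter. We verify it for (1) and for generic drifts, and then determine the growth of the variance of the BEL estimator up to constants in the exponent.

Deriving expansion from a spectral gap in a unitary representation is a classical idea (Furstenberg, 1963; Virtser, 1979; Furman and Monod, 2009). We also use a two-event norm estimate in the manner of Powers (1975), and the Markov field structure of interacting diffusions (Deuschel, 1987; Lacker et al., 2019). The new step shows that the gaps produced at different sites multiply, although the tangent equation couples all sites instantly.

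## 2 Methodology

### 2.1 A local condition on the drift

Let $Q_\rho$ be the ball of radius $\rho$ about $0$ in $\mathbb Z^D$ for the maximum norm. Fix $r,q\ge1$ and a real trigonometric polynomial $F$ in the variables $(x_m)_{m\in Q_r}$, of degree at most $q$ in each. On $V=(\mathbb Z/n\mathbb Z)^D$, with $n\ge2r+1$ and $d=n^D$, consider
$$dX_i=f_i(X)\,dt+\sigma\,dW_i,\qquad f_i(x)=F\big((x_{i+m})_{m\in Q_r}\big),\qquad X_0=x\in\mathbb T^V.\tag{2}$$
With $A=\nabla f$, the tangent process solves $\dot J_t=A(X_t)J_t$, $J_0=I$.

Let $\mathfrak g$ be the real Lie algebra generated by the real and imaginary parts of the Fourier coefficients of $A$. Write $\partial_0=\partial/\partial x_0$, and define the *output* and *input* spaces of site $0$ by
$$\mathcal O=\sum_x\operatorname{range}\partial_0A(x),\qquad \mathcal I=\sum_x\operatorname{range}\partial_0A(x)^\top .$$
These definitions also make sense on $\mathbb Z^D$, where all the matrices involved have finite support.

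**Condition (H).** The space $\mathcal O$ is nonzero, and there is $B\in\mathfrak g$ with $B^3=B$ such that, for both projections $\Pi_\pm=(B^2\pm B)/2$, the bilinear form $(\xi,z)\mapsto\xi\cdot\Pi_\pm z$ on $\mathcal I\times\mathcal O$ has rank $\min(\dim\mathcal I,\dim\mathcal O)$.

Informally, some local motion amplifies the fluctuations created at site $0$, both forward and backward in time. We call $V$ *admissible* if (H) holds on $V$. The matrix $B$ involves finitely many Fourier coefficients, so (H) on $\mathbb Z^D$ makes every sufficiently large $V$ admissible.

### 2.2 Extensive growth of the tangent process

Let $\chi_1(t)\ge\dots\ge\chi_d(t)$ be the logarithms of the singular values of $J_t$. The main theorem does not require $f$ to be divergence-free. Its proof occupies Appendices B.1 and B.2.

**Theorem 2.1.** Suppose that (H) holds on $\mathbb Z^D$, and let $\sigma>0$. There are $c,t_0>0$, depending only on $F$ and $\sigma$, such that for every admissible $V$, every starting point $x$, every $t\ge t_0$ and every $\lambda\in\mathbb R$,
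$$\mathbb P\Big(\sum_{i=1}^d|\chi_i(t)-\lambda t|\le c\,d\,t\Big)\le e^{-cdt}.$$

The diffusion (2) is elliptic on a compact manifold. By the multiplicative ergodic theorem, $\chi_i(t)/t$ therefore converges almost surely to a constant $\lambda_i$, from every starting point. Also $|\chi_i(t)|\le Lt$, where $L=\sup_{V,x}\|A(x)\|<\infty$. If $f$ is divergence-free, then $\sum_i\chi_i(t)=0$. These facts and Theorem 2.1 give the following.

**Corollary 2.2 (Extensive chaos).** Under the assumptions of Theorem 2.1, $\sum_i|\lambda_i-\lambda|\ge cd$ for every $\lambda$. If $f$ is divergence-free, then
$$\tfrac c2\,d\le\sum_i\max(\lambda_i,0)\le Ld,$$
and at least $cd/(4L)$ exponents are at least $c/4$.

By the entropy formula of Ledrappier and Young (1988), the sum in the display is the metric entropy of the stochastic flow.

### 2.3 A spectral gap for the averaged tangent flow

For an invertible matrix $g$, define a unitary operator on $L^2(\mathbb R^d)$ by
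$$U(g)\psi(v)=|\det g|^{1/2}\psi(gv).$$
It preserves positivity, and $U(g_2g_1)=U(g_1)U(g_2)$. For $\psi_0(v)=\pi^{-d/4}e^{-|v|^2/2}$, a Gaussian integration gives
$$\big\langle\psi_0,U(e^{-\lambda t}J_t)\psi_0\big\rangle=\prod_i\cosh\big(\chi_i(t)-\lambda t\big)^{-1/2}.\tag{3}$$
This quantity involves all the singular values. It thus suffices to show that averaging $U(J_t)$ over part of the noise typically gives an operator of norm at most $e^{-cdt}$.

We average over two short Brownian bridges at each of many separated sites. Between the two bridges, the nearby coordinates occasionally follow the motion supplied by (H). Given the initial tangent vector, the local signal is then very likely to grow. Given the final tangent vector, it is very likely to have shrunk. These two statements together force a small operator norm.

The difficulty is that the tangent vector is arbitrary, so a huge signal at one site can overwhelm distant sites. We handle this by revealing the bridges adaptively, always starting where the signal is strongest.

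## 3 Variance analysis

### 3.1 The ABC flow and generic drifts

The next proposition is proved in Appendix B.3.

**Proposition 3.1.**

(a) Let $F=\sum_{m\in Q_r\setminus\{0\}}g_m(x_m)$, where $g_m$ and $g_{-m}$ are both nonconstant for some $m$. Then (H) holds on $\mathbb Z^D$ and on every $V$. This includes the ABC flow (1) for all $d\ge3$.

(b) Fix $D$, $r$ and $q$. In the vector space of all $F$ whose drift is divergence-free, (H) holds on $\mathbb Z^D$ outside a finite union of proper linear subspaces. The same is true without the divergence constraint.

Extensive chaos is thus generic in this class of divergence-free drifts, with an exceptional set independent of $\sigma$.

### 3.2 Asymptotic variance on the torus

Let $f$ be divergence-free and let $p_0$ be a probability density on $\mathbb T^V$. In this subsection $Y$ solves (2) with drift $-f$ and $Y_0=x$, and $J$ is its tangent process. Set
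$$G=p_0(Y_t),\qquad H_t=\frac1{\sigma t}\int_0^tJ_s^\top dW_s .$$
Sun et al. (2026) show that the score is $\mathbf s(t,x)=\mathbb E[GH_t]/\mathbb E[G]$, and that the Monte Carlo ratio estimator has asymptotic covariance
$$\Sigma(t,x)=R_2(t,x)\,\mathbb E_{\mathbb Q^{(2)}}\big[(H_t-\mathbf s)(H_t-\mathbf s)^\top\big].$$
Here $R_2=\mathbb E[G^2]/\mathbb E[G]^2$ is the overlap factor and $d\mathbb Q^{(2)}/d\mathbb P=G^2/\mathbb E[G^2]$.

This tilt can be exponentially large in $d$. The probability bound in Theorem 2.1 is strong enough to absorb it, as we show in Appendix B.4.

**Theorem 3.2.** Let $f$ be divergence-free and satisfy (H) on $\mathbb Z^D$. For all $\sigma>0$ and $M\ge1$ there are $c,C,t_0>0$ such that
$$d\,e^{ct}\le\frac{\operatorname{tr}\Sigma(t,x)}{R_2(t,x)}\le d\,e^{Ct}$$
for every admissible $V$, every density $p_0\le M^d$, every $x$ and every $t\ge t_0$.

For uniform $p_0$, the middle term is $\mathbb E|H_t|^2$. So the expansion rate measured by Sun et al. stays between two positive constants for all $d\ge3$.

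## 4 Conclusion

A local algebraic condition implies extensive chaos for divergence-free lattice diffusions at every noise strength. It covers the ABC flow in every dimension and generic finite-range trigonometric drifts. For all these drifts, the variance of the BEL weight grows exponentially at a rate that stays bounded away from zero and infinity as $d$ grows, even under the tilt by the initial density.

The constants are not explicit, so the results do not decide whether expansion is slower than mixing. They do not cover the deterministic case $\sigma=0$. Theorem 3.2 concerns the weight $H_t$ above and does not exclude better weights.

## A Probability preliminary

### A.1 Standing conventions

We lift $X$ to $\mathbb R^V$. Vector norms are Euclidean, and $1_S$ is the projection onto the coordinates in $S$.

We write the proof of Theorem 2.1 for all sufficiently large $V$. Every choice is made inside a fixed ball, identified with a ball of $\mathbb Z^D$, so no constant depends on $V$. For each of the finitely many remaining admissible $V$, run the same proof on $V$ itself, allowing balls to cover $V$, and take the worst constants.

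The matrix $A$ has mean zero, and $A_{il}=0$ for $|i-l|>r$. The matrix $\partial_aA$ is supported in $(a+Q_{2r})^2$ and depends only on the coordinates in $a+Q_{2r}$. Let $K(t,s)$ be the propagator of $\dot v=A(x(t))v$ along any path. Its Dyson series gives
$$\|1_SK(t,s)1_{S'}\|\le\exp\big(eL|t-s|-\operatorname{dist}(S,S')/r\big).\tag{4}$$

The proof uses only these properties of the translation-invariant trigonometric polynomial $A$, together with (H). All are preserved on replacing $A$ by $-A^\top$ while keeping the process $X$. This replacement exchanges $\mathcal O$ and $\mathcal I$, and changes the signs of the $\chi_i$. We may therefore assume $\dim\mathcal O\le\dim\mathcal I$. With $P_{\mathcal I}$ the orthogonal projection onto $\mathcal I$, condition (H) then gives
$$|P_{\mathcal I}\Pi_\pm z|\ge c|z|\qquad(z\in\mathcal O).\tag{5}$$

We also use the following consequence of Girsanov's theorem and the Cauchy–Schwarz inequality. If the drifts under $\mathbb P$ and $\mathbb P'$ differ by $\Delta$, with $\sigma^{-2}\int|\Delta|^2dt\le\Theta$ on every path, then
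$$(\mathbb E'\xi)^2\le e^\Theta\,\mathbb E\xi^2\tag{6}$$
for every $\xi\ge0$. The same holds with the two laws exchanged.

### A.2 Steering the tangent process

**Lemma A.1.** Let $\Gamma=e^{sB}$ with $s>0$. There is $T>0$ with the following property. Given $\rho$ and two finitely supported configurations, there are $R\ge2r$, $\delta>0$ and a continuous path $\gamma:[0,T]\to\mathbb R^{Q_R}$ joining them, such that
$$\big\|\big(K(T,0)^{\pm1}-\Gamma^{\pm1}\big)1_{Q_\rho}\big\|\le1$$
along every path with $|x_i(t)-\gamma_i(t)|\le\delta$ for $i\in Q_R$ and $t\in[0,T]$.

*Proof.* By the Chow–Rashevskii theorem, the one-parameter groups of finitely many matrices generate the connected group of the Lie algebra that those matrices generate. Hence $\Gamma=\prod_je^{s_jM_j}$, where $s_j>0$ and each $M_j$ is of the form $\pm\operatorname{Re}\hat A(k)$ or $\pm\operatorname{Im}\hat A(k)$. Put $T=\sum_js_j$. Since $\hat A(0)=0$, each $M_j$ is the average of $A$ against a probability density $1+\cos(k\cdot x+\phi)$.

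Let $A'=1_{Q_{R'}}A1_{Q_{R'}}$, with $R'$ so large that $Q_{R'}$ contains the supports of the $M_j$. By the Dyson series, for large $R'$, replacing $A$ by $A'$ changes $K(T,0)^{\pm1}1_{Q_\rho}$ by at most $1/3$ along every path. The matrix $A'$ depends only on coordinates in $Q_R$, with $R=R'+2r$, and each $M_j$ is a convex combination of its values.

For a time $s_j$, let $\gamma$ cycle rapidly through the points of that combination, in the corresponding proportions. Make the transitions, and the connections to the endpoints, in negligible total time. Let $M(t)$ equal $M_j$ during the $j$-th period. Then $\int_0^t(A'(\gamma)-M)$ is uniformly as small as we wish. Integration by parts and Gronwall's inequality show that the propagator of $A'(\gamma)$ and its inverse are within $1/3$ of $\Gamma^{\pm1}$. This is the standard relaxation argument (Agrachev and Sachkov, 2004). Continuity in the path gives $\delta$. ∎

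### A.3 Functionals of a Brownian bridge

We use the inequality of Carbery and Wright (2001): a nonzero polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|P|\le\epsilon\|P\|_{L^2})\le C_k\epsilon^{1/k}$. The constant does not depend on the number of variables, so the bound extends to finite sums of Wiener chaoses.

**Lemma A.2.** Let $b$ be a standard Brownian bridge on an interval $I$ of length $h\le\min(1,\sigma^{-2})$. Let $\Phi(t,y)\in\mathbb R^{Q_{2r}}$ be continuous, and a trigonometric polynomial of degree at most $q$ in $y$. Put
$$Z(t)=\int_{s\in I,\ s\le t}\big(\Phi(s,\sigma b_s)-\mathbb E\Phi(s,\sigma b_s)\big)\,ds .$$
Let $Z^*$ be its final value, $m^2=\mathbb E|Z^*|^2$, and $S=|Z^*|+h^{-1}\int_I|Z(t)|\,dt$. Then, for $0<\epsilon\le1$,
$$\mathbb ES\le Cm,\qquad \sup_z\mathbb P\big(|Z^*-z|<\epsilon m\big)\le C\epsilon^{1/(2q)}+Ch\epsilon^{-2},$$
with $C$ independent of $h$ and $\Phi$.

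*Proof.* Take $I=[0,h]$ and substitute $u=\frac12\log\frac{t}{h-t}$. Put $\varrho(u)=1/(2\cosh u)$ and $\varepsilon=\sigma\sqrt h$. Then $dt=2h\varrho^2du$ and $\sigma b_t=\varepsilon\varrho(u)\xi_u$, where $\xi$ is centered Gaussian with covariance $e^{-|u-u'|}$.

Expanding in Hermite polynomials gives $Z^*=\sum_{k\ge1}Z_k$, where
$$Z_k=\frac1{k!}\int\phi_k(u)\,\mathrm{He}_k(\xi_u)\,du,\qquad \phi_k=(\varepsilon\varrho)^kz_k,\qquad z_k=\frac{dt}{du}\,\mathbb E\,\partial_y^k\Phi(t,\sigma b_t).$$
The $Z_k$ are orthogonal, and
$$k!\,\mathbb E|Z_k|^2=\iint\phi_k(u)\cdot\phi_k(u')\,e^{-k|u-u'|}\,du\,du'.$$
The kernel has Fourier transform $2k/(k^2+p^2)$. Writing $\|\cdot\|_{-1}$ for the norm of $H^{-1}(\mathbb R)$, we obtain
$$\tfrac2k\|\phi_k\|_{-1}^2\le k!\,\mathbb E|Z_k|^2\le2k\|\phi_k\|_{-1}^2.\tag{7}$$
In particular, $\|\phi_k\|_{-1}\le Cm$ for $k\le2q$.

We have $z_k=\sum_{0<|l|\le q}(il)^kc_l(u)$, with $c_l$ independent of $k$. Inverting a Vandermonde matrix expresses each $z_k$ as a linear combination of $z_1,\dots,z_{2q}$, with constant coefficients of size at most $Cq^k$. Multiplication by $\varrho$ is bounded on $H^1$, and hence on $H^{-1}$. Therefore
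$$\|\phi_k\|_{-1}\le\varepsilon C^km\quad(k>2q),\qquad \mathbb E\Big|\sum_{k>2q}Z_k\Big|^2\le Chm^2.\tag{8}$$

For small $h$ and $m>0$, some coordinate of $\sum_{k\le2q}Z_k$ thus has variance at least $cm^2$. Apply the Carbery–Wright inequality to that coordinate minus a constant, and Chebyshev's inequality to the remainder. This proves the second claim, which is trivial if $h$ is not small or $m=0$.

For the first claim, let $\psi_k(u)=\int_{-\infty}^ue^{u'-u}\phi_k(u')\,du'$, so that $\|\psi_k\|_2=\|\phi_k\|_{-1}$. Truncating $\phi_k$ at $u$ replaces $\psi_k$ beyond $u$ by a decaying exponential. Hence
$$\|1_{(-\infty,u]}\phi_k\|_{-1}\le\|\psi_k\|_2+|\psi_k(u)|.$$
By Cauchy–Schwarz, the average of the right side against $dt/h=2\varrho^2du$ is at most $2\|\phi_k\|_{-1}$. Apply (7) to the truncated functions and use (8):
$$h^{-1}\int_I\mathbb E|Z(t)|\,dt\le2\sum_k\sqrt{2k/k!}\;\|\phi_k\|_{-1}\le Cm.\qquad∎$$

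## B Proof of theorems

### B.1 The operator estimate in one time window

**Setup.** Put $\eta=2^{-28}$. We first choose a small $h>0$, subject to the conditions below. Constants $c,C,c_1,C_1$ do not depend on $h$, while $C_h$ may. Let
$$\Gamma=e^{-2(\log h)B}=h^{-2}\Pi_++(I-B^2)+h^2\Pi_-,$$
and take $T$ from Lemma A.1. A *window* is a time interval of length $\tau=T+3$, with time measured from its start. It contains two *slots*,
$$I_1=[t_1-h,t_1],\qquad I_2=[t_2,t_2+h],\qquad t_1=2,\quad t_2=2+T.$$

Fix a vector $\alpha$, independent of $h$, supported in $Q_{2r}$ and with rationally independent entries there. Choose $\rho$ so that $(e^{LT}+\|\Gamma\|)e^{-\rho/r}\le1$. On each slot, let $\gamma$ move linearly from $0$ to $\alpha$. On $[t_1,t_2]$, let it be the path from $\alpha$ to $0$ given by Lemma A.1. This fixes $R$ and $\delta$, and we may assume $\delta\le h$.

Let $\mathcal C\subset V$ be a maximal $\ell$-separated set of *centers*, where $\ell>2R$ will be chosen large. Then $|\mathcal C|\ge d/(2\ell+1)^D$. When working at a center $a$, we translate $\Gamma$, $\mathcal O$ and $\mathcal I$ to $a$.

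Define $\bar X$ from $X$ by replacing each $X_a$, $a\in\mathcal C$, with its linear interpolation on each slot. On a slot, $X_a=\bar X_a+\sigma b$. Let $\theta_a$ be the pair of paths $b$ at $a$, and let $\nu$ be the law of two independent Brownian bridges.

Call $a$ *steered* if, for some integers $k_i$,
$$|\bar X_{a+i}(t)-\gamma_i(t)-2\pi k_i|\le\delta\qquad\big(i\in Q_R,\ t_1-h\le t\le t_2+h\big).$$

**Proposition B.1.** For $h$ small and then $\ell$ large, the following holds. Fix $\bar X$, a set $\mathcal A$ of $N$ steered centers, and the $\theta_a$ with $a\notin\mathcal A$. Let the $\theta_a$ with $a\in\mathcal A$ be independent with law $\nu$. Then $g=K(t_2+h,t_1-h)$ satisfies
$$\|\mathbb E\,U(g)\|\le4^{-N}.$$

*Proof.* We may assume $N\ge1$.

**Step 1: local seminorms.** For $a\in\mathcal A$ and $t$ in a slot, put
$$\beta_a(t)=A(\bar X_t+\sigma b_te_a)-\mathbb E A(\bar X_t+\sigma b_te_a).$$
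Set $\beta_a=0$ outside the slots. Its range lies in $\mathcal O$. For a fixed continuous path $\zeta$ in $\mathbb R^V$, define
$$\|\zeta\|_{a,j}=\Big(\mathbb E\Big|\int_{I_j}\beta_a(t)\zeta(t)\,dt\Big|^2\Big)^{1/2},\qquad j=1,2.$$
These are deterministic seminorms. When we evaluate them on a random path, the expectation is over an independent bridge. Since $\mathbb E\|\beta_a(t)\|^2\le Ch$,
$$\|\zeta\|_{a,j}\le C\sqrt h\int_{I_j}|1_{a+Q_{2r}}\zeta(t)|\,dt.\tag{9}$$

For a constant path $w$, the first Wiener chaos of $\int_{I_j}\beta_aw\,dt$ is
$$\sigma\int_{I_j}b_t\,\mathbb E\big[\partial_aA(\bar X_t+\sigma b_te_a)\big]w\,dt .$$
Translate $a$ to $0$ and rescale $b$ to a bridge $\tilde b$ on $[0,1]$. Since $a$ is steered, this expression equals
$$\sigma h^{3/2}\int_0^1\tilde b_s\,\partial_0A(s\alpha)w\,ds$$
up to an error of at most $Ch^2|w|$ in $L^2$. The last integral vanishes almost surely exactly when $\partial_0A(s\alpha)w=0$ on $[0,1]$. By analyticity and the density of the line $\mathbb R\alpha$ in $\mathbb T^{Q_{2r}}$, this is equivalent to $w\perp\mathcal I$. Hence
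$$\|w\|_{a,j}\ge h^{3/2}\big(c|P_{\mathcal I}w|-C\sqrt h\,|w|\big).\tag{10}$$
Together, (5), (9) and (10) give, for small $h$,
$$c\,h^{-1/2}|z|\le\|\Gamma^{\pm1}z\|_{a,j}\le C\,h^{-1/2}|z|\qquad(z\in\mathcal O).\tag{11}$$

**Step 2: comparison with a partly averaged equation.** Let $v(t)$ solve $\dot v=A(X_t)v$ with a fixed value $v_0$ at time $t_1-h$. For $\mathcal D\subset\mathcal A$, let $\zeta$ have the same initial value and solve
$$\dot\zeta=\Big(A(X_t)-\sum_{a\in\mathcal A\setminus\mathcal D}\beta_a(t)\Big)\zeta .$$
Since $\partial_a\partial_{a'}A=0$ for distinct centers, $\zeta$ does not depend on the $\theta_a$ with $a\in\mathcal A\setminus\mathcal D$.

For such $a$ and $t\in I_j$, let $Z_{a,j}(t)=\int_{s\in I_j,\,s\le t}\beta_a\zeta\,ds$. Define $Z^*_{a,j}$, $S_{a,j}$ and $m_{a,j}=\|\zeta\|_{a,j}$ as in Lemma A.2. Put $S_a=S_{a,1}+S_{a,2}$ and $m_a=m_{a,1}+m_{a,2}$. Given $\zeta$, the quantities $Z_{a,j}$ and $S_a$ depend on $\theta_a$ alone.

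Duhamel's formula, with the true propagator $K$, gives $v=\zeta+\sum_{a\in\mathcal A\setminus\mathcal D}(y_{a,1}+y_{a,2})$. Here $y_{a,j}$ vanishes before $I_j$. From the start of $I_j$ on, integration by parts gives
$$y_{a,j}(t)=K(t,t')Z_{a,j}(t')+\int_{s\in I_j,\ s\le t'}K(t,s)A(X_s)Z_{a,j}(s)\,ds,\tag{12}$$
where $t'=\min(t,\max I_j)$. We bound three kinds of terms.

*Same center and slot.* By (9) and (12), $\|y_{a,j}\|_{a,j}\le Ch^{3/2}S_{a,j}$.

*Different centers.* Put $\omega_{aa'}=e^{-|a-a'|/(2r)}$. By (4), (9) and (12), $\|y_{a',j'}\|_{a,j}\le C_h\omega_{aa'}^2S_{a',j'}$.

*Same center, from the first slot to the second.* Let $s\in I_1$ and $t\in I_2$, and let $w$ be supported in $a+Q_{3r}$. Split $K(t_1,s)w$ into its parts inside and outside $a+Q_\rho$. Lemma A.1, (4) and the choice of $\rho$ give
$$\big|\big(K(t_2,t_1)-\Gamma\big)K(t_1,s)w\big|\le C|w|.$$
The propagators within a slot are $I+O(h)$, and $\|\Gamma\|\le Ch^{-2}$. Thus $|K(t,s)w-\Gamma w|\le Ch^{-1}|w|$. Now (12) gives $|y_{a,1}(t)-\Gamma Z^*_{a,1}|\le Ch^{-1}S_{a,1}$ on $I_2$. By (9),
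$$\|y_{a,1}-\Gamma Z^*_{a,1}\|_{a,2}\le C\sqrt h\,S_{a,1}.$$

Combining the three bounds, we have for every realization of the bridges
$$\|v\|_{a,2}-\|v\|_{a,1}\ge\|\zeta+\Gamma Z^*_{a,1}\|_{a,2}-m_{a,1}-C\sqrt h\,S_a-C_h\sum_{a'}\omega_{aa'}^2S_{a'}.\tag{13}$$
The sum is over $a'\in\mathcal A\setminus\mathcal D$ with $a'\ne a$.

**Step 3: amplification at one center.** We claim that, given $\zeta$, outside a set of $\theta_a$ of $\nu$-measure at most $\eta/2$,
$$S_a\le C_1m_a,\qquad \|\zeta+\Gamma Z^*_{a,1}\|_{a,2}\ge c_1\big(h^{-1/2}m_{a,1}+m_{a,2}\big).\tag{14}$$

By Lemma A.2 and Markov's inequality, $S_{a,j}\le C_1m_{a,j}$ for both $j$, outside measure $\eta/4$. By (11), any two points $z\in\mathcal O$ satisfying
$$\|\zeta+\Gamma z\|_{a,2}<\tfrac12c\,\epsilon\,h^{-1/2}m_{a,1}$$
are at distance less than $\epsilon m_{a,1}$. Choose $\epsilon$ small and then $h$ small. By Lemma A.2, $Z^*_{a,1}$ is such a point with probability at most $\eta/4$.

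Outside both exceptional sets, (11) also gives
$$m_{a,2}\le\|\zeta+\Gamma Z^*_{a,1}\|_{a,2}+CC_1h^{-1/2}m_{a,1}\le C'\|\zeta+\Gamma Z^*_{a,1}\|_{a,2},$$
with $C'$ independent of $h$. This proves (14).

We now fix $h$ so small that (13) and (14) imply
$$\|v\|_{a,2}-\|v\|_{a,1}\ge\tfrac12c_1m_a-C_h\sum_{a'}\omega_{aa'}^2S_{a'}.\tag{15}$$

We also need $m_a>0$. For fixed bridges and $\mathcal D$, the map $v_0\mapsto m_a$ is a seminorm. It is positive on $\mathcal I\setminus\{0\}$ by (9) and (10), because $\zeta=v_0+O(h|v_0|)$ on $I_1$. So it vanishes only on a proper subspace. By Fubini's theorem, for almost every $v_0$, all the $m_a$ are almost surely positive. Fix such a $v_0$.

**Step 4: revealing the bridges.** Start with $\mathcal D=\emptyset$, and repeat the following round until $\mathcal D=\mathcal A$.

1. Compute $\zeta$. Choose a *leader* $a\in\mathcal A\setminus\mathcal D$ that maximizes $m_a$, breaking ties by a fixed order.
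2. Test (14) at the leader. At every other $a'\in\mathcal A\setminus\mathcal D$, test whether $S_{a'}\le m_{a'}/\omega_{aa'}$.
3. *Flag* each center that fails its test. Reveal the bridges of the leader and of the flagged centers, and add these centers to $\mathcal D$.

By Lemma A.2, the failure set of the test at $a'\neq a$ has $\nu$-measure at most $C\omega_{aa'}$. Choose $\ell$ so large that, for every center $a$,
$$C\sum_{a'\ne a}\omega_{aa'}\le\eta/2,\qquad C_h\sum_{a'\ne a}\omega_{aa'}\le c_1/4.$$
Each center leads at most once. So the failure sets of all the tests applied to any one center have total $\nu$-measure at most $\eta$.

If no center is flagged in a round, then (15) and the maximality of $m_a$ give $\|v\|_{a,2}>\|v\|_{a,1}$ for its leader. There are at most as many other rounds as flagged centers. Hence
$$\#\{a:\|v\|_{a,2}\le\|v\|_{a,1}\}\le2\,\#\{\text{flagged centers}\}.\tag{16}$$

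Let $E_a$ be the union of the failure sets tested so far at $a$. Given the history, the unrevealed $\theta_a$ are independent, with laws $\nu(\,\cdot\mid E_a^c)$. Put $\Psi_a=1$ if $a$ is flagged, and $\Psi_a=0$ if $a$ is revealed but not flagged. Otherwise put
$$\Psi_a=\frac{\eta-\nu(E_a)}{1-\nu(E_a)}\ge0 .$$
If a test raises $\nu(E_a)$ from $p$ to $p'$, the conditional mean of the new $\Psi_a$ is at most
$$\frac{p'-p}{1-p}+\frac{1-p'}{1-p}\cdot\frac{\eta-p'}{1-p'}=\frac{\eta-p}{1-p}.$$
The tests in one round are conditionally independent. So $\prod_{a\in\mathcal B}\Psi_a$ is a supermartingale for every $\mathcal B\subset\mathcal A$, and all centers of $\mathcal B$ are flagged with probability at most $\eta^{|\mathcal B|}$.

Let $\mathcal E_-$ be the event that $\|v\|_{a,2}\le\|v\|_{a,1}$ for at least $N/2$ centers. By (16) and a union bound,
$$\mathbb P(\mathcal E_-)\le2^N\eta^{N/4}=64^{-N}\quad\text{for almost every initial value } v_0.\tag{17}$$

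**Step 5: time reversal.** Let $\mathcal E_+$ be the event that $\|v\|_{a,2}\ge\|v\|_{a,1}$ for at least $N/2$ centers. Reversing time exchanges the slots and replaces $A$ by $-A$ and $\Gamma$ by $\Gamma^{-1}$. It preserves $\nu$ and the seminorms. Lemma A.1 and (11) hold for both signs, so Steps 2–4 give
$$\mathbb P(\mathcal E_+)\le64^{-N}\quad\text{for almost every prescribed final value } v(t_2+h).\tag{18}$$

Every solution belongs to $\mathcal E_-$ or $\mathcal E_+$. For nonnegative unit vectors $\phi,\psi\in L^2(\mathbb R^d)$, we therefore have
$$\langle\phi,\mathbb EU(g)\psi\rangle\le\mathbb E\int\phi(v_0)\,\psi(gv_0)\,|\det g|^{1/2}\,\big(1_{\mathcal E_-}+1_{\mathcal E_+}\big)\,dv_0 .$$
Apply Cauchy–Schwarz to each term. In the first, keep the indicator with $\phi^2$ and use (17). In the second, keep it with $\psi^2$, change variables to $gv_0$, and use (18). The total is at most $2\cdot8^{-N}\le4^{-N}$. Since $\mathbb EU(g)$ preserves positivity, this bounds its norm. ∎

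### B.2 Proof of Theorem 2.1

Divide $[0,t]$ into $\lfloor t/\tau\rfloor$ windows and a remainder. A *cell* $\iota$ is a pair consisting of a center and a window. There are $N_0=|\mathcal C|\lfloor t/\tau\rfloor$ cells. Define $\bar X$ on $[0,t]$ by interpolating in all of them.

**Conditional independence.** Under the law of $x+\sigma W$, the $\theta_\iota$ are independent with law $\nu$, and independent of $\bar X$. The Girsanov density of $X$ is a product, over sites and time intervals, of factors
$$\exp\Big(\sigma^{-2}\int f_i\,dX_i-\tfrac12\sigma^{-2}\int f_i^2\,ds\Big).$$
Each factor depends on $\bar X$ and on at most one $\theta_\iota$. So, given $\bar X$, the $\theta_\iota$ are independent under $\mathbb P$. Their conditional laws have the form $\mu_\iota=\varphi_\iota\nu$, with $\varphi_\iota>0$.

**Many cells are steered.** Condition on the state at the start of a window, and fix a center $a$. Define a path $z$ from this state as follows. Its coordinates outside $a+Q_R$ are constant. Those in $a+Q_R$ move linearly to a nearest multiple of $2\pi$ by time $t_1-h$, then follow the corresponding translate of $\gamma$, and then stay constant.

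Let $w_i(s)=\sigma^{-1}\big(z_i(s)-z_i(0)-\int_0^sf_i(z)\big)$. Consider the event that the increment of $W_i$ stays within $\delta'$ of $w_i$ throughout the window, for all $|i-a|\le R+kr$. On this event, $\Delta_j(s)=\max_{|i-a|\le R+jr}|X_i(s)-z_i(s)|$ satisfies
$$\Delta_j(s)\le\sigma\delta'+C\int_0^s\min(\Delta_{j+1},1)\qquad(j\le k).$$
Iterating gives
$$\Delta_0\le\sigma\delta'e^{C\tau}+\frac{(C\tau)^{k+1}}{(k+1)!}\le\delta$$
for suitable fixed $k$ and $\delta'$. Since $\gamma$ is linear on the slots, $a$ is then steered.

The paths $w_i$ lie in a fixed compact set of continuous paths starting at $0$. So the event has conditional probability at least some $\pi_0>0$. Enlarge $\ell$ beyond $2(R+kr)$. The events at different centers are then independent given the past. The number of steered cells thus dominates a binomial variable with parameters $N_0$ and $\pi_0$, and
$$\mathbb P\big(\#\text{steered}\le\pi_0N_0/2\big)\le e^{-\pi_0N_0/8}.\tag{19}$$

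**Few cells are irregular.** For $\kappa\in(0,1)$, call $\iota$ *irregular* if $\nu(\varphi_\iota<\kappa)>1/2$. This depends only on $\bar X$.

Fix $j$ cells. Let $E$ be the event that all of them are irregular, and $E'$ the event that $\varphi_\iota(\theta_\iota)<\kappa$ in all of them. Conditional independence gives $\mathbb P(E')\le\kappa^j$.

Define $\mathbb P'$ by deleting, for each chosen cell with center $a$, the drifts $f_i$ with $|i-a|\le r$ during its window. Under $\mathbb P'$, the chosen $\theta_\iota$ are independent with law $\nu$, and independent of $\bar X$. Hence $\mathbb P'(E)\le2^j\mathbb P'(E')$. Two applications of (6), with $\Theta\le C_hj$, give $\mathbb P(E)\le(C_h\kappa^{1/4})^j$. Choosing $\kappa$ small and taking a union bound,
$$\mathbb P\big(\#\text{irregular}\ge\pi_0N_0/4\big)\le2^{N_0}\big(C_h\kappa^{1/4}\big)^{\pi_0N_0/4}\le e^{-N_0}.\tag{20}$$

**Averaging.** Call a cell *good* if it is steered and not irregular. For a good cell, $\nu_\iota=\nu(\,\cdot\mid\varphi_\iota\ge\kappa)$ satisfies $\nu_\iota\le2\nu$, and
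$$\mu_\iota=\tfrac\kappa2\,\nu_\iota+\big(1-\tfrac\kappa2\big)\mu_\iota'$$
for some probability measure $\mu_\iota'$.

In one window, let $\mathcal A$ be the set of good cells that draw from the first component of this mixture. Condition on $\bar X$, on $\mathcal A$, and on the other bridges. By positivity and Proposition B.1, the conditional average of $U(g)$ has norm at most $2^{|\mathcal A|}4^{-|\mathcal A|}=2^{-|\mathcal A|}$. Averaging over $\mathcal A$ gives a factor $1-\kappa/4$ for each good cell.

Given $\bar X$, the windows are independent and the remaining factors of $U(J_t)$ are fixed unitary operators. Therefore
$$\big\|\mathbb E[U(J_t)\mid\bar X]\big\|\le(1-\kappa/4)^{\#\text{good}}.$$
Combine this with (3), (19), (20) and $\cosh u\le e^{|u|}$:
$$\mathbb E\exp\Big(-\frac12\sum_i|\chi_i(t)-\lambda t|\Big)\le e^{-\pi_0N_0/8}+e^{-N_0}+(1-\kappa/4)^{\pi_0N_0/4}.$$
Since $N_0\ge d\lfloor t/\tau\rfloor/(2\ell+1)^D$, the right side is at most $e^{-2cdt}$ for $t\ge t_0$, with suitable $c$ and $t_0$. Markov's inequality completes the proof. ∎

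### B.3 Proof of Proposition 3.1

(a) Here $A(x)=\sum_ju_j(x_j)e_j^\top$, where $u_j=\sum_mg_m'e_{j-m}$. Let $\mathcal O_j$ be the span of the values of $u_j$. Then $\mathcal I=\mathbb Re_0$ and $\mathcal O=\mathcal O_0$, and $\mathfrak g$ contains $ze_j^\top$ for all $z\in\mathcal O_j$.

By hypothesis, there are $z\in\mathcal O_0$ with $z_m=1$ and $z'\in\mathcal O_m$ with $z'_0=1$. Also $z_0=z'_m=0$. The matrix $B=ze_0^\top+z'e_m^\top$ exchanges $z$ and $z'$, which span its range, so $B^3=B$. Finally, $e_0\cdot\Pi_\pm z=\pm1/2$, which proves (H).

(b) Consider the frequencies $k\in\{0,\pm1\}^{Q_r}$ that vanish at $0$ and are nonzero at both corners $\pm(r,\dots,r)$. For each of them, $F=\cos(k\cdot x)$ gives a divergence-free drift. So $\hat F(k)=0$ defines a proper subspace of either space in the statement.

Suppose that all these coefficients are nonzero. The only translate of $Q_r$ that contains both corners is $Q_r$ itself, so $\hat A(k)=i\hat F(k)e_0k^\top$. These frequencies span the hyperplane $\{k_0=0\}$. By translation, $\mathfrak g$ contains $e_je_l^\top$ whenever $0<|j-l|\le r$. It therefore contains all traceless matrices supported in any cube.

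Let $p=\min(\dim\mathcal O,\dim\mathcal I)\ge1$, and choose $p$-dimensional subspaces $\mathcal O'\subset\mathcal O$ and $\mathcal I'\subset\mathcal I$. On a large cube, consider
$$B=P\operatorname{diag}(I_p,-I_p,0)P^{-1}.$$
The determinant of each of the two forms in (H), restricted to $\mathcal I'\times\mathcal O'$, is a rational function of $P$. Neither vanishes identically: take the relevant projection to have range $\mathcal I'$, and kernel a common complement of $\mathcal I'$ and $\mathcal O'$. Hence both determinants are nonzero for some $P$. ∎

### B.4 Proof of Theorem 3.2

Condition (H) is unchanged by $f\mapsto-f$, so Theorem 2.1 applies to $Y$.

**The tilt.** Let $\mathbb P'$ be the law with the drift deleted on $[t-1,t]$. The heat kernel on $\mathbb T^V$ at time one is at least $e^{-Cd}$, so $\mathbb E'G\ge e^{-Cd}$. By (6), $\mathbb EG^2\ge e^{-Cd}$, with a larger $C$. Since $G\le M^d$, there is a constant $C_0$ with
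$$G^2/\mathbb EG^2\le e^{C_0d},\qquad G/\mathbb EG\le e^{C_0d}.\tag{21}$$

An Itô integral $Z\in\mathbb R^d$ whose quadratic variation matrix is at most $vI$ satisfies
$$\mathbb Ee^{|Z|^2/(4v)}\le2^{d/2}.\tag{22}$$
To see this, integrate $\mathbb Ee^{\xi\cdot Z}\le e^{v|\xi|^2/2}$ over $\xi\sim\mathcal N(0,I/(2v))$.

**Upper bound.** Apply (22) to $\sigma tH_t$, with $v=te^{2Lt}$. By Jensen's inequality, every probability measure $\mathbb Q\le e^{C_0d}\mathbb P$ satisfies $\mathbb E_{\mathbb Q}|H_t|^2\le Cd\,e^{2Lt}$ for $t\ge1$. By (21), this bounds both $\mathbb E_{\mathbb Q^{(2)}}|H_t|^2$ and $|\mathbf s|^2$.

**Lower bound.** Fix a small $\epsilon>0$ and put $t'=t-\epsilon$. By Theorem 2.1, outside an event of probability $e^{-cdt'}$, the matrix $J_{t'}$ has $k=\lceil cd/(4L)\rceil$ singular values of size at least $e^{ct'/4}$. Let $P$ be the orthogonal projection onto the corresponding left singular vectors. Then $|J_{t'}^\top\xi|\ge e^{ct'/4}|P\xi|$ for all $\xi$. Write
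$$\sigma t(H_t-\mathbf s)=J_{t'}^\top\big(\xi_0+W_t-W_{t'}+Z\big),\qquad Z=\int_{t'}^t\big(K(s,t')-I\big)^\top dW_s ,$$
where $\xi_0$ and $P$ are determined at time $t'$.

By (22) with $v=C\epsilon^3$,
$$\mathbb P\big(|Z|>\epsilon\sqrt d\big)\le2^{d/2}e^{-d/(4C\epsilon)}.$$
Given the past, $P(W_t-W_{t'})$ is a $k$-dimensional Gaussian vector with covariance $\epsilon I$. Bounding its density gives
$$\mathbb P\big(|P(\xi_0+W_t-W_{t'})|\le2\epsilon\sqrt d\big)\le(4e\epsilon d/k)^{k/2}.$$

Choose $\epsilon$ small and then $t_0$ large, independently of $d$, so that the three exceptional probabilities sum to at most $\frac12e^{-C_0d}$. By (21), with $\mathbb Q^{(2)}$-probability at least $1/2$,
$$|H_t-\mathbf s|\ge\frac{\epsilon\sqrt d\;e^{ct'/4}}{\sigma t}.$$
Squaring, taking the expectation under $\mathbb Q^{(2)}$, and adjusting $c$ and $t_0$ gives the lower bound. ∎
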